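# ON A NONSTATIONARY ACCELERATION OF SOUTHWELL'S METHOD FOR THE POISSON PROBLEM WITH NONNEGATIVE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete Poisson equation on a $d$-dimensional cube with mesh size $1/N$ is solved by Southwell's largest residual method, a case of the Method of Optimal Basic Descent. With relaxation parameters bounded away from 2, halving the error can require $cN^{d+2}$ steps. We prove that for every nonnegative initial residual there are nonstationary parameters in $(0,2)$ for which $N^{d+1+o(1)}$ steps suffice. This is the exponent of optimal SOR. The parameters are built from auxiliary obstacle problems, whose cost is not counted. For $d=1$ the exponent is best possible, and for $d=2$ it cannot be brought below $7/3$.

*AMS Mathematics Subject Classification (2020):* 65F10, 65N22

*Key words and phrases:* Gauss–Southwell method, overrelaxation, nonstationary iterative method.

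## 1. Introduction

Our subject is the model system

$$Ax=b,\qquad A=I-P,\qquad (Pu)(z)=\frac1{2d}\sum_{z'\sim z}u(z'),\tag{1}$$

on the grid $\Omega=\{1,\dots,N-1\}^d$, $N\ge3$. The sum runs over the $2d$ neighbours of $z$, and grid functions vanish outside $\Omega$.

There are two classical ways to relax (1). Southwell, [10], corrects the unknown with the largest residual. The Gauss–Seidel method takes the unknowns in turn. In the worst case both need a number of single steps of order $N^{d+2}$ to halve the error. For the cyclic order Young, [11], proved that overrelaxation brings the exponent down to $d+1$.

Southwell's method is a case of Pospelov's Method of Optimal Basic Descent, [9]. Herceg and Krejić, [5], introduced nonstationary parameters from $(0,2)$ into that method and observed a considerable acceleration in experiments. The known estimates do not explain it. Those in [3] and [4] contain the factor $\beta(2-\beta)$, which is best without relaxation. The accelerated greedy methods of [8] use momentum and are different iterations. The difficulty is that a change of parameter also changes the order of the steps. In particular, a strongly overrelaxed unknown keeps a large residual, so it tends to be selected again and moved back.

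We ask whether the parameters alone, with the selection rule kept exactly, can give Young's exponent for (1). We show that they can, in every dimension, if the initial residual is nonnegative (Theorem 2). This includes the start $x^0=0$ with any $b\ge0$. We know of no earlier proof that relaxation changes the order of Southwell's method for (1). Lower bounds for $d=1,2$, valid for all parameters in $[0,2]$, are given in Theorem 3.

Theorem 2 counts steps in exact arithmetic. Its parameters come from auxiliary problems which are no easier than (1), so it is not proposed as a practical solver.

## 2. The Method of Optimal Basic Descent

With $r^k=b-Ax^k$, the iteration is

$$z_k\in\arg\max_{z\in\Omega}|r^k(z)|,\tag{2}$$

$$x^{k+1}=x^k+\beta_k\,r^k(z_k)\,1_{\{z_k\}}.\tag{3}$$

It is the algorithm of [5] applied to $A^{1/2}x=A^{-1/2}b$ with the coordinate basis. We call $z_k$ the *selected point*. Ties in (2) may be resolved in any way.

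For the error $e^k=A^{-1}b-x^k$ and the norm $\|e\|^2=(e,Ae)$ we have

$$\|e^{k+1}\|^2=\|e^k\|^2-\beta_k(2-\beta_k)\,r^k(z_k)^2.\tag{4}$$

The letters $c,C$ denote positive constants depending only on $d$. We first record the order to be improved.

**Theorem 1.** *Let $b\equiv1$, $x^0=0$ and $0\le\beta_k\le2-\varepsilon$. If $\|e^m\|\le\|e^0\|/2$, then $m\ge c\varepsilon N^{d+2}$.*

*Proof.* Let $u$ be the distance to the complement of $\Omega$. Then $\|e^0\|^2\ge(b,u)^2/(u,Au)\ge cN^{d+2}$. The steps $t_k=\beta_kr^k(z_k)$ satisfy $\sum t_k=(Ae^0,e^0-e^m)\ge\|e^0\|^2/2$. By (4), $\sum t_k^2\le2\|e^0\|^2/\varepsilon$. The Cauchy–Schwarz inequality gives $m\ge\varepsilon\|e^0\|^2/8$. ∎

To *raise* $z$ by $t>0$ means to add $t$ to $x(z)$. This lowers $r(z)$ by $t$ and increases the residual at each neighbour by $t/(2d)$. The step is *admissible* if $z$ is the selected point and $t<2r(z)$. An admissible step has the form (3) with $\beta_k\in(0,2)$.

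Distances $|z-w|$ are taken in the maximum norm. A function $u$ is *$\vartheta$-Lipschitz* if its values at neighbouring points of $\mathbb Z^d$ differ by at most $\vartheta$. In that case $|Au|\le\vartheta$.

## 3. Modifications for a Nearly Constant Residual

In this section we show how to make long steps where the residual is close to its maximum. Let $1\le\mu\le2$ and

$$\delta=30\eta,\qquad \sigma=40\eta,\qquad a=300d\eta,\qquad h=30da,$$

where $\eta$ is fixed by $2^dh=1/10$.

A *pyramid* with slope $\theta$ and integer radius $\rho\ge1$ is a function $\Pi(z)=\theta(\rho-|z-w|)_+$. Its support $Q$ is its *box*. The pyramid is *tall* if $\theta\le\eta$ and $\theta\rho>2a$.

For a tall pyramid choose coordinates with $Q=\{1,\dots,2\rho-1\}^d$, and order $Q$ coordinatewise. Then

$$\Pi=\theta\min(k,l),\qquad k(z)=\min_s z_s,\qquad l(z)=2\rho-\max_s z_s.$$

Put $k_0=\lfloor a/\theta\rfloor$. The set $\{z\in Q:k(z)\le k_0\}$ is the *wall*. The points $c_i=(i,\dots,i)$, $i\le\rho$, are the *corners*. The lower neighbours of $c_{i+1}$, $k_0<i<\rho$, are the *dents*. Let $Y=\Pi-\delta$ at the dents and $Y=\Pi$ elsewhere.

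The first lemma says that once the wall has been raised, rule (2) builds the pyramid with one step per point. The dents delay each corner until the preceding shell is complete.

**Lemma 1.** *Let $\Pi$ be tall and $|r^\circ-\mu|\le2\eta$ on $Q$. For $F\subset Q$ put $r_F=r^\circ-A(Y1_F)$. Start with $F$ equal to the wall. As long as $\Pi>a$ somewhere in $Q\setminus F$, add to $F$ any point $z$ which maximizes $|r_F|$ over $Q$. Then, at the moment of its choice, every such point satisfies*

$$z\notin F,\qquad r_F(z)>\mu+2\sigma,\qquad 0<Y(z)<2r_F(z).$$

*Proof.* Let $S_i=\{z:k(z)=i\le l(z)\}$, and let $c_j$ be the last corner in $F$. We prove by induction that $F$ is a lower set which contains $S_i$ for all $i<j$. This holds for the wall.

Call the minimal points of $Q\setminus F$ *sources*. Let $H$ be the maximum of $\Pi$ over the points of $Q\setminus F$ which have a neighbour in $F$. We claim that

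$$H>a,\quad\text{and some source has }\Pi\ge H-\eta.\tag{5}$$

If $j<\rho$, then $k\le j$ on $F$, so $H\le\theta(j+1)$. There are two cases.

- If $S_j\subset F$, then $c_{j+1}$ is a source, and (5) follows.
- Otherwise $j>k_0$. Take a source $z$ below a point of $S_j\setminus F$. Then $l(z)\ge j\ge k(z)$, so $z\in S_{k(z)}$. The induction hypothesis gives $z\in S_j$. Hence $\Pi(z)=\theta j>a$, and (5) follows.

If $j=\rho$, all the sets $S_i$ lie in $F$. On $Q\setminus F$ we then have $\Pi=\theta l$, which is nonincreasing. Its maximum there is attained at a source, and (5) follows again.

The neighbours of a source $z$ in $F$ are exactly its $d$ lower neighbours. If $n(z)$ of them are dents, then

$$\Big|r_F(z)-\mu-\tfrac12\Pi(z)+\frac{\delta\,n(z)}{2d}\Big|\le3\eta.\tag{6}$$

By (5), some source has

$$r_F\ge\mu+\tfrac12H-19\eta>\mu+2\sigma.\tag{7}$$

Any other kind of point of $Q\setminus F$ has at most $d-1$ neighbours in $F$. There

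$$0<r_F\le\mu+\tfrac12H-\frac H{2d}+3\eta.$$

At a point of $F$, all lower neighbours belong to $F$ or lie outside $Q$. If the point has a neighbour in $Q\setminus F$, then $\Pi\le H+\eta$ at it, and

$$\mu-\tfrac12H-19\eta\le r_F\le\mu+33\eta.$$

At the remaining points of $F$ we have $|r_F-\mu|\le33\eta$.

Since $H/(2d)>150\eta$, comparison with (7) shows that $|r_F|$ is maximal only at sources. So $F$ remains a lower set, and the asserted inequalities follow from (6) and (7).

It remains to show that $c_{j+1}$ is not chosen while $S_j\not\subset F$. For $d=1$ this cannot occur, because $S_j=\{c_j\}$. For $d\ge2$ we have found a source $z\in S_j$, and it is not a corner. A point which is not a corner and has a dent as a lower neighbour has one coordinate $i$, one coordinate $i+2$, and all others $i+1$. This determines the dent, so $n(z)\le1$. If $c_{j+1}$ is a source, then $n(c_{j+1})=d$, and (6) gives

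$$r_F(z)-r_F(c_{j+1})\ge\delta/4-7\eta>0.\qquad∎$$

A *layer* is a sum of pyramids whose boxes are at mutual distance at least 3. We next add many layers in succession. Each is preceded by a pass of short steps, which raises the walls and repairs what the previous layer left unfinished.

**Lemma 2.** *Let $\bar x_0$ be the current iterate. Let functions $W_j$ and layers $\Pi_j$, $1\le j\le n$, be given, and put*

$$E_j=\{W_j=h\},\qquad E_{n+1}=\emptyset,\qquad \bar x_j=\bar x_0+\sum_{i\le j}(W_i+\Pi_i),\qquad \bar r_j=b-A\bar x_j.$$

*Let $U$ be the set of points within distance 1 of $\operatorname{supp}W_1$. Suppose that $U\subset\Omega$ and:*

1. *each $W_j$ is $\eta$-Lipschitz, $0\le W_j\le h$, and $\operatorname{supp}W_{j+1}\subset E_j$ for $j<n$;*
2. *the slopes in $\Pi_j$ are at most $\eta$, and all points within distance 2 of $\operatorname{supp}\Pi_j$ lie in $E_{j+1}$;*
3. *$0\le\bar r_j\le\mu+\eta$ on $\Omega$ and $\bar r_j\ge\mu-\eta$ on $U$, for $0\le j\le n$;*
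4. *$E_1$ is connected and contains the point selected at $\bar x_0$.*

*Then at most $3\sum_j|\operatorname{supp}W_j|$ admissible steps, all in $\operatorname{supp}W_1$, lead to an iterate $x$ with nonnegative residual and $\bar x_n-2h\le x\le\bar x_n$.*

*Proof.* Put $\sigma_j=\sigma(1+1/j)$. We work in $n$ stages. After stage $j$ the following will hold.

- The *debt* $\bar x_j-x$ lies in $[0,2h]$, vanishes outside $\operatorname{supp}W_1$, and is at most $a$ on $E_j$.
- Every component of $E_{j+1}$ contains a point with residual $\mu+\sigma_j$.

*The rule for stage $j$.* In each component of $E_{j+1}$ mark one point which has a neighbour outside $E_{j+1}$. Marked points are not adjacent. By condition 2, they are at distance at least 2 from the boxes of $\Pi_j$. Let $t=\mu+\sigma_j-\bar r_j$ at the marked points and $t=0$ elsewhere. Then $0\le t\le a$.

Let $\Pi'$ equal $\Pi_j$ on the walls of the tall pyramids and on the boxes of the other pyramids, and let it vanish elsewhere. Then $0\le\Pi'\le2a$. With $x$ the iterate at the beginning of the stage, give every point the *first increment*

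$$u=(\bar x_{j-1}-x)+W_j+\Pi'-t.$$

The points of tall boxes outside the walls also get the *second increment* $Y$. A point is *served* if its first increment has been used or is zero.

While $\max|r|>\mu+\sigma_j$, raise the selected point by its next nonzero increment. Stage 1 begins by serving the point in condition 4.

*The rule gives admissible steps.* We have $0\le u\le2h$ everywhere and $u\ge h-a$ on $E_j$. Also $u\le h+3a$ on $\operatorname{supp}W_j$, which contains all neighbours of $E_j$. The residual of $x+u$ is

$$r'=\bar r_j+A\Pi_j-A(\Pi'-t),$$

so $|r'-\mu|\le4a$ on $U$. Raising other points cannot lower the residual at a given point. This has two consequences.

(i) An unserved point of $E_j$ with a served neighbour has residual at least

$$\mu-4a+(h-a)-\Big(1-\frac1{2d}\Big)(h+3a)\ge\mu+7a.$$

(ii) A point with no increment left has residual at most $\mu+\sigma_j$. Indeed, its residual is at most the value it would have after all increments were used. The only debts then are $t$ at the marked points and $\delta$ at the dents, and $\eta+\delta<\sigma$.

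Let $Q$ be a tall box, and let $Q^+\subset E_j$ be the cube of points within distance 1 of it. Before any second increment is used in $Q$, its served points have residual in $(0,\mu+4a]$. By (i), none of them is selected until all of $Q^+$ is served. From that moment the residual on $Q$ is the function $r_F$ of Lemma 1, with $r^\circ=\bar r_j+A\Pi_j$. Call $Q$ *active* from then until the process of Lemma 1 ends.

An active box contains a residual greater than $\mu+2\sigma$, so the stage continues. If the selected point lies in an active box, Lemma 1 shows that the prescribed step exists and is admissible. When the activity ends, the debts in $Q$ are at most $a$.

Outside the active boxes the residual is nonnegative: it is at least $\mu-4a-2h$ on $U$, and it is unchanged off $U$. A selected point there has $r>\mu+\sigma_j$, so by (ii) it has an increment left. That increment is at most $2h$, and the step is admissible. The opening step of stage 1 is admissible because $r\ge\mu-\eta$ at that point.

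*The end of the stage.* There are finitely many increments, so the stage ends. Every component of $E_j$ then contains a served point. For $j=1$ this is condition 4. For $j>1$ it holds because $\sigma_{j-1}>\sigma_j$. By (i), all of $E_j$ is served. No box is active, so the residual is nonnegative and the debt has the stated bounds. The neighbours of a marked point have no debt, so its residual is exactly $\mu+\sigma_j$.

Stage $j$ makes at most $2|\operatorname{supp}W_j|$ steps in $\operatorname{supp}W_j$. The supports decrease, and a point which has left them is raised at most once more. This gives the count. ∎

From now on $\Lambda=\exp\sqrt{\log N}$. The next lemma shows that layers are sufficiently general.

**Lemma 3.** *There are $\vartheta_0\in[\Lambda^{-C},\eta/10]$ and an integer $J\le\Lambda^C$ with the following property. Every nonnegative $\vartheta_0$-Lipschitz function supported in $\Omega$ is a sum of $J$ layers whose largest slopes add up to at most $\eta/10$.*

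*Proof.* Let $p=\lceil\Lambda\rceil$, and let $\rho=p^i$ with $i\ge1$. Put $T(z)=(\rho-|z|)_+$ and $\Sigma(z)=\sum_wT(z-w)$, where $w$ runs over $(\rho/p)\mathbb Z^d$. Then $Z=\max\Sigma\ge c\rho p^d$.

The forward difference of $T$ in the first coordinate equals $-1$ on the polytope $\{0\le z_1\le\rho-1,\ |z_s|\le z_1\}$. It equals $1$ on a mirror image of this polytope and vanishes elsewhere. The two polytopes have equal volumes. Hence the numbers of points of a translate of $(\rho/p)\mathbb Z^d$ in them differ by at most $Cp^{d-1}$. The same holds for the other coordinates. So $\Sigma/Z$ is $C/(p\rho)$-Lipschitz, and by periodicity $\Sigma/Z\ge1-C/p^2$.

Suppose that $u$ is $\vartheta$-Lipschitz and $0\le u\le\vartheta p\rho$. Define

$$\alpha_w=(u(w)-d\vartheta\rho)_+,\qquad V(z)=Z^{-1}\sum_w\alpha_wT(z-w).$$

For $|z-w|\le\rho$ we have $u(z)-2d\vartheta\rho\le\alpha_w\le u(z)$. Therefore $0\le u-V\le C\vartheta\rho$. Writing $\alpha_w=u(z)+(\alpha_w-u(z))$ in a difference of $V$ at $z$ shows that $V$ is $C\vartheta$-Lipschitz. Grouping the centres modulo $4\rho$ splits $V$ into $(4p)^d$ layers with slopes at most $C\vartheta$.

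The remainder $u-V$ satisfies the same assumptions, with $C\vartheta$ and $\rho/p$ in place of $\vartheta$ and $\rho$. Start with $i=\lceil\sqrt{\log N}\rceil$, where $u\le\vartheta_0N\le\vartheta_0\rho$, and descend to $i=1$. The last remainder is at most $\Lambda^C\vartheta_0$. It is a sum of $4^d$ layers of pyramids of radius 1.

Altogether there are at most $\Lambda^C$ layers, with slopes at most $\Lambda^C\vartheta_0$. A sufficiently large negative power of $\Lambda$ serves as $\vartheta_0$. ∎

## 4. The Nonstationary Modification

Suppose that $0\le r^0\le2$. We shall lower the upper bound to 1 through a sequence of obstacle problems. Their solutions are the odometers of the divisible sandpile of Levine and Peres, [7]. The use of the square root of the solution as a length scale comes from the theory of the obstacle problem, [1].

**Lemma 4.** *For $1\le\mu\le2$ there is a least function $y_\mu\ge0$ with $r_\mu:=r^0-Ay_\mu\le\mu$. It satisfies $r_\mu\ge0$, and $r_\mu=\mu$ wherever $y_\mu>0$. Moreover $y_2=0$, and for $\mu<\mu+\gamma\le2$ and every $s$,*

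$$0\le y_\mu-y_{\mu+\gamma}\le\gamma d\,z_s(N-z_s).\tag{8}$$

*Proof.* The function $\varphi=d\,z_s(N-z_s)$ on $\Omega$ has $A\varphi\ge1$. So the set of competitors is nonempty. It is closed and stable under pointwise minima, hence it has a least element. If $y_\mu(z)>0$ and $r_\mu(z)<\mu$, we could decrease $y_\mu(z)$. If $y_\mu(z)=0$, then $r_\mu(z)\ge r^0(z)\ge0$. Finally, $y_\mu$ competes at level $\mu+\gamma$, and $y_{\mu+\gamma}+\gamma\varphi$ competes at level $\mu$. ∎

Take $\gamma=1/(dN)$. A *round* will lead exactly from $x^0+y$ to $x^0+y+v$, where

$$y=y_{\mu+\gamma},\qquad v=y_\mu-y.$$

By (8), $v\le\min(z_s,N-z_s)$ for every $s$. Let $K\ge1$ and $t\ge0$. Where $y>0$ define $L$, and where also $v>0$ define $q_t$ and $G_t$, by

$$\frac1{L^2}=\frac1y+\sum_s\Big(\frac1{z_s^2}+\frac1{(N-z_s)^2}\Big),\qquad q_t=1-\frac Kv-\frac{Kv}{L^2}-\frac{tL}v,\qquad G_t=v\,(q_t)_+^2.$$

Elsewhere put $G_t=0$. The function $G_0$ is the part of $v$ to be added by means of Lemma 2. The parameter $t$ cuts it into Lipschitz slices with decreasing supports. Put $D=\lceil4/\eta\rceil$.

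**Lemma 5.** *If $K$ exceeds a constant depending only on $d$, and $0<\tau\le1$, then:*

*(a) all points within distance $5D+1$ of $\operatorname{supp}G_0$ lie in $\Omega$ and satisfy $y>0$ and $v-G_0\ge1$;*

*(b) $|AG_t|\le C/K$;*

*(c) $G_t-G_{t+\tau}$ is nonnegative and $C\tau$-Lipschitz, has the same support as $G_t$, and is at least $\tau^2K$ on $\operatorname{supp}G_{t+\tau}$;*

*(d) $v-G_0\le CK\,(1+v\min(1,N/y))$;*

*(e) at each point, at most $C\tau^{-1}(1+\sqrt{y+v}-\sqrt y)$ of the numbers $G_0,G_\tau,G_{2\tau},\dots$ are positive.*

*Proof.* Let $u$ be discrete harmonic in a Euclidean ball of radius $\rho$ about $z$. Its differences at $z$ are bounded by $C\max|u|/\rho$, and by $Cu(z)/\rho$ if $u\ge0$; see [6, Section 1.7]. It follows that if $u\ge0$, and $|u-Pu|\le\alpha$ within distance $\rho\ge1$ of $z$, then

$$|u(z')-u(z)|\le C\big(u(z)/\rho+\alpha\rho\big),\qquad z'\sim z.\tag{9}$$

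To see this, let $u_i$ be the harmonic replacement of $u$ in the ball of radius $2^{-i}\rho$, continuing until the radius is bounded. Comparison with a paraboloid gives $|u_i-u|\le C\alpha4^{-i}\rho^2$. Apply the harmonic estimates to $u_0$ and to each $u_{i+1}-u_i$, and sum.

Call a function $u$ *regular* if, wherever $L(z)$ exceeds a constant depending only on $d$, we have $u(z)>0$ and

$$|u(z')-u(z)|\le C\frac{u(z)}{L(z)}\quad(z'\sim z),\qquad |(u-Pu)(z)|\le C\frac{u(z)}{L(z)^2}.$$

Positive linear combinations preserve these bounds. By Taylor's formula, products and fixed real powers of regular functions are regular.

The functions $z_s$ and $N-z_s$ are regular. So is $y$, by (9) with $\rho=L(z)$, since $|Ay|\le2$ and $L^2\le y$. Hence $L$ is regular, and its differences are bounded where it is large. Consequently $y>0$ within distance $cL(z)$ of any point $z$ with $L(z)$ large. On that cube $Av=\gamma$, by Lemma 4. Comparison with a paraboloid gives $v(z)\ge c\gamma L(z)^2$, and then (9) shows that $v$ is regular. Thus $1-q_t$ is regular, with constants independent of $K$ and $t$.

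On $\operatorname{supp}G_t$ we have $v>K$ and $L^2>Kv$, so $L>K$. On $\operatorname{supp}G_0$ we also have $v-G_0\ge v(1-q_0)\ge K$. Together with regularity this gives (a).

On $\operatorname{supp}G_t$ and at its neighbours, $1-q_t\le2$. There the differences of $q_t$ are $O(1/L)$, and $q_t-Pq_t=O(1/L^2)$. The same bounds hold for $(q_t)_+^2$, because the function $q\mapsto q_+^2$ has a Lipschitz derivative. Hence $|AG_t|\le Cv/L^2\le C/K$, which is (b).

The same estimates show that $-\partial_tG_t=2L(q_t)_+$ is $C$-Lipschitz. On $\operatorname{supp}G_{t+\tau}$ we have $G_t-G_{t+\tau}\ge v(\tau L/v)^2\ge\tau^2K$. This proves (c).

Next, $v^2/L^2\le v^2/y+2d$ and $v\le N$. So (d) follows from

$$v-G_0\le\min\big(v,\ 2K+2Kv^2/L^2\big).$$

Finally, $G_t>0$ implies $v<y$ and

$$t<v/L\le v/\sqrt y+\sqrt{2d}\le3\big(\sqrt{y+v}-\sqrt y\big)+\sqrt{2d}.$$

This gives (e). ∎

Choose $\tau=c\vartheta_0$ so that the slices in (c) are $\vartheta_0$-Lipschitz. Then choose $K\le\Lambda^C$ so large that Lemma 5 holds and

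$$\tau^2K\ge(J+2)h,\qquad |AG_t|\le\eta/20.\tag{10}$$

We cannot choose where the method enters $\operatorname{supp}G_0$. To control the entry we surround this set by a barrier. Tile space by closed cubes of side $4D$ with vertices in $4D\mathbb Z^d$. Take the grid points of those cubes which meet $\operatorname{supp}G_0$, and let $\Gamma$ run over the components of this set. Different components are at distance at least $4D$. Put

$$o_\Gamma(z)=2^dh\max_{w\in\Gamma}\psi(z-w),\qquad \psi(z)=\prod_sf(z_s),$$

where $f(t)=\cos^2(\pi t/(2D))$ for $|t|\le D$ and $f(t)=0$ otherwise.

The function $o_\Gamma$ is $\eta/20$-Lipschitz and at most $1/10$. The set $\{o_\Gamma\ge h\}$ is connected and contains $\Gamma$. Moreover,

$$(Ao_\Gamma)(z)\le0\quad\text{whenever }o_\Gamma(z)\le h.\tag{11}$$

It suffices to show that $P\psi\ge\psi$ where $0<\psi\le2^{-d}$. At such a point, with $\kappa=2-2\cos(\pi/D)$, the inequality of the means gives

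$$2d(P\psi-\psi)=\kappa\psi\sum_s\Big(\frac1{2f(z_s)}-1\Big)\ge0.$$

To each $\Gamma$ we attach a list of pairs $(W,\Pi)$. The first pair is $(\min(o_\Gamma,h),0)$. Then take the nonzero slices

$$g=(G_{i\tau}-G_{(i+1)\tau})1_\Gamma,\qquad i=0,1,\dots,$$

in turn. By Lemma 3, write $(g-(J+2)h)_+=\Pi_1+\dots+\Pi_J$. Put $\Pi_{J+1}=\Pi_{J+2}=0$, and append the pairs

$$\big(\min\{(g-(j-1)h)_+,\,h\},\ \Pi_j\big),\qquad j=1,\dots,J+2.$$

The whole list adds up to $\min(o_\Gamma,h)+G_01_\Gamma$. It satisfies conditions 1 and 2 of Lemma 2. Within a slice this follows from the Lipschitz bound for $g$. Between slices it follows from Lemma 5(c) and (10).

We can now describe a round. For the current iterate $x$ put

$$\lambda=x^0+y_\mu-x,\qquad R=\sum_{\Gamma\text{ untreated}}(G_01_\Gamma+o_\Gamma).$$

Initially $\lambda=v$ and all components are untreated. While $\lambda\ne0$, let $z$ be the selected point and proceed as follows.

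**(A)** If $\lambda(z)>R(z)$, raise $z$ by $\min\{\eta/10,\ \lambda(z)-R(z)\}$.

**(B)** Otherwise find an untreated $\Gamma$ with $o_\Gamma(z)\ge h$. Apply Lemma 2 to its list, and declare $\Gamma$ treated.

**Theorem 2.** *Let $d\ge1$, $N\ge3$, $0<\varepsilon\le1/2$ and $b-Ax^0\ge0$. The parameters $\beta_k\in(0,2)$ in (2)–(3) can be chosen so that, however the ties are resolved,*

$$\|e^m\|\le\varepsilon\|e^0\|\qquad\text{and}\qquad0\le r^m\le\varepsilon\max r^0$$

*for some*

$$m\le N^{d+1}\exp\big(C\sqrt{\log N}\big)\log(1/\varepsilon).$$

*Proof.* Scale so that $\max r^0=2$. We first show that a round is well defined and preserves the following properties:

- $\lambda\ge R$;
- $r\ge0$;
- $r\ge\mu-\eta/10$ within distance $D$ of every untreated component.

They hold initially, by Lemma 4 and Lemma 5(a).

We have $r=r_\mu+A\lambda$. If $\lambda\ne0$, then $(\lambda,A\lambda)>0$, so $\lambda$ and $A\lambda$ are both positive at some point. At that point $y_\mu>0$, hence $r_\mu=\mu$. Therefore the selected point has $r(z)>\mu$. It follows that step (A) is admissible and preserves the three properties.

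In case (B) the nonnegative function $\lambda-R$ vanishes at $z$. Thus

$$0<r(z)-\mu\le(A\lambda)(z)\le(AR)(z)\le\eta/10.\tag{12}$$

Since $(AR)(z)>0$, (11) shows that for some untreated $\Gamma$ either $z\in\Gamma\cap\operatorname{supp}G_0$ or $o_\Gamma(z)>h$. In both cases $o_\Gamma(z)\ge h$. So the required component exists, and condition 4 of Lemma 2 holds.

By (12), $r\le\mu+\eta/10$ everywhere. A partial sum of the list of $\Gamma$ consists of the four terms

$$\min(o_\Gamma,h),\qquad (G_0-G_{i\tau})1_\Gamma,\qquad \min(g,jh),\qquad \Pi_1+\dots+\Pi_j.$$

Each of them changes the residual by at most $\eta/10$, and only within distance $D$ of $\Gamma$. Hence condition 3 holds. Lemma 2 adds at most $G_01_\Gamma+o_\Gamma$ and leaves the residual nonnegative. It does not affect the neighbourhoods of the other components. So (B) also preserves the three properties.

We now count the steps of a round. Each component is treated once. The steps (B) raise a point by at least $G_0-2h$ in total, so the steps (A) raise it by at most $v-G_0+2h$. The value of $R$ at a point changes at most once. Hence all but two of the steps (A) at that point have length $\eta/10$. In particular the round ends, with $\lambda=0$.

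By Lemma 2 and Lemma 5(d), (e), the round has at most

$$\Lambda^C\sum_{z\in\Omega}\Big(1+v\min(1,N/y)+\sqrt{y+v}-\sqrt y\Big)\tag{13}$$

steps. Sum (13) over the $dN$ rounds. At a fixed point, $y$ increases from $0$ to at most $dN^2$ by increments $v\le N$. The constant term sums to $dN$, the second term to at most $CN\log N$, and the difference of square roots to at most $\sqrt d\,N$. So $N^{d+1}\Lambda^C$ steps lead to $0\le r\le1$.

We have halved the maximum of the residual and kept the residual nonnegative. The construction can therefore be rescaled and repeated. Finally, (4) with $\beta=1$ gives $\|e^0\|\ge\max r^0$, and $A\varphi\ge1$ gives $\|e^m\|^2\le dN^{d+2}\max|r^m|^2$. Hence $C\log(N/\varepsilon)$ repetitions give both estimates, and the factor $\log N$ is absorbed in $\Lambda^C$. ∎

**Remark.** For $b$ of arbitrary sign, the start $x^0(z)=-d\,z_1(N-z_1)\max|b|$ has a nonnegative residual, so Theorem 2 applies to it.

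## 5. Limits of Nonstationary Modifications

The following bounds hold even if the parameters are chosen with knowledge of the solution.

**Theorem 3.** *For $d=1$ and $d=2$ there is $b\ge0$ with the following property. If $x^0=0$, all $\beta_k$ in (2)–(3) lie in $[0,2]$, and $\|e^m\|\le\|e^0\|/2$, then $m\ge cN^2$ for $d=1$ and $m\ge cN^{7/3}$ for $d=2$.*

*Proof.* Let $d=1$ and $e^0(z)=\min(z,N-z)$, so that $b=Ae^0\ge0$. Put $u_z=e(z)-e(z-1)$, $1\le z\le N$. A step replaces two adjacent $u_z$ by convex combinations of them. So $|u_z|\le1$ throughout, and each step changes $\sum e(z)$ by at most 2. Initially this sum is $\lfloor N^2/4\rfloor\ge2N^2/9$. At the end $\sum u_z^2\le N/4$, and so

$$\sum e(z)=\sum u_z\Big(\frac{N+1}2-z\Big)\le\frac{N^2}{2\sqrt{12}}.$$

Hence $m\ge cN^2$.

Let $d=2$. Let $e^0=\phi$ be the positive multiple of $\sin(\pi z_1/N)\sin(\pi z_2/N)$ with $\|\phi\|=1$. Then $0\le b\le C/N^2$. Writing $\nabla$ for the difference along an edge, we have $|\nabla\phi|\le C/N$ and $(b,e)=\frac14\sum\nabla\phi\,\nabla e$.

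Put $M_k=\max|r^k|$ and $\omega_k=\beta_k(2-\beta_k)$. By (4), $M_k\le1$ and $\sum\omega_kM_k^2\le1$. The residual left at $z_k$ shows that $M_{k+1}^2\ge(1-\omega_k)M_k^2$. Therefore

$$\sum_k|M_{k+1}^2-M_k^2|\le3.\tag{14}$$

A step with small $\omega_k$ hardly changes $\nabla e$ modulo $2M_k$. To use this, let $S$ be the 2-periodic, 1-Lipschitz triangular wave with $S(t)=t$ for $|t|\le1/2$. Define

$$\Psi(e,M)=\frac14\sum_{\text{edges}}\nabla\phi\,\big(\nabla e-M\,S(\nabla e/M)\big).$$

The function $g(t)=t-S(t)$ satisfies $|g|\le4t^2$ and $|g-tg'|\le8t^2$ almost everywhere. So for $\|e\|\le1$,

$$|\Psi|\le\frac C{NM},\qquad|\partial_M\Psi|\le\frac C{NM^2}.$$

For $\nu>0$ let $\chi(M)=\min\{1,(M/\nu-1)_+\}$, and put $\Phi(e,M)=(b,e)-\chi(M)\Psi(e,M)$. Then $|\Phi-(b,e)|\le C/(N\nu)$. As a function of $M^2$, $\Phi$ has Lipschitz constant at most $C/(N\nu^3)$. Also

$$\Phi=(1-\chi)(b,e)+\frac{\chi M}4\sum_{\text{edges}}\nabla\phi\,S(\nabla e/M).$$

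Keep $M=M_k$ fixed and perform step $k$. The first term changes by at most $C\nu/N^2$. In the second, four arguments of $S$ move by $\pm\beta_k$. Each of these values of $S$ changes by at most $\min(\beta_k,2-\beta_k)\le\omega_k$. So the second term changes by at most $C\omega_kM_k^2/(N\nu)$.

Now replace $M_k$ by $M_{k+1}$, sum over $k$, and use (14). We obtain

$$\frac12\le(b,e^0-e^m)\le C\Big(\frac{m\nu}{N^2}+\frac1{N\nu}+\frac1{N\nu^3}\Big).$$

Taking $\nu$ to be a large constant multiple of $N^{-1/3}$ gives $m\ge cN^{7/3}$. ∎

Table 1 collects the exponents of $N$ in the worst-case number of steps needed to halve the error, for nonnegative initial residuals. Its first row follows from Theorem 1 and the standard estimate obtained from (4); see also [2].

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| constant $\beta\in(0,2)$, independent of $N$ | 3 | 4 | $d+2$ |
| best nonstationary $\beta_k\in(0,2)$ | 2 | between $7/3$ and 3 | at most $d+1$ |

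Table 1

We have not determined the best exponent for $d\ge2$. Nor do we know whether Theorem 2 holds for initial residuals of both signs, or with a single parameter depending on $N$.

## REZIME

**O NESTACIONARNOM UBRZANJU SAUTVELOVOG POSTUPKA ZA POASONOV PROBLEM SA NENEGATIVNIM PODACIMA**

Za diskretnu Poasonovu jednačinu na $d$-dimenzionalnoj kocki sa korakom $1/N$ i za nenegativan početni ostatak dokazano je da postoje relaksacioni parametri iz $(0,2)$ sa kojima Sautvelov postupak prepolovi grešku u $N^{d+1+o(1)}$ koraka. Cena određivanja parametara nije uračunata. Za $d=1$ i $d=2$ date su i donje granice broja koraka.
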